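# ORACLE EQUIVALENCE IN FUNCTIONAL INVERSE REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Functional inverse regression replaces each curve by a few estimated indices, which are then plotted and modelled as if they were the true ones. The root-$n$ rate announced by Ferré and Yao (2005) for the Effective Dimension Reduction (EDR) space would have supported this practice, but that rate is unattainable in general. We show that the practice is valid nevertheless. Up to a change of coordinates, the total variation distance between the whole reduced sample and the sample of true indices and responses tends to zero. No decay rate or spacing of eigenvalues is assumed, and no smoothness of the directions. Under the linearity condition, the result holds for a procedure that never inverts the covariance operator and sets aside about $2\sqrt n$ observations. For Gaussian regressors it holds for ridge-regularized Sliced Inverse Regression, fitted on and applied to the same $n$ curves. When the sample is split, the linearity condition is necessary and the identifiability condition of Ferré and Yao is sharp.

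*Key words and phrases:* Dimension reduction, functional data analysis, generated regressors, inverse regression, total variation.

## 1. Introduction

In the Tecator problem, the fat content $Y$ of a piece of meat has to be inferred from its absorbance spectrum $X$. Ferré and Yao (2005) proceed in two stages. They replace every spectrum by ten linear indices, and then pass these indices to a neural network, which treats them as ordinary regressors. The underlying model, a functional form of the one in Li (1991), is

$$Y=g(\langle\theta_1,X\rangle,\dots,\langle\theta_D,X\rangle,\varepsilon),\tag{1}$$

with $g$ unknown and $\varepsilon$ independent of $X$. The span $E_D$ of the $\theta_d$ is the EDR space. It is seldom wanted for its own sake: one estimates it in order to draw plots, fit $g$, test hypotheses and predict. We ask what this second stage loses because $E_D$ had to be estimated.

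The estimate of Ferré and Yao does not invert the covariance operator $\Gamma$ of $X$, and it was stated to converge at rate $\sqrt n$. Forzani and Cook (2007) and Cook, Forzani and Yao (2010) showed that it is consistent only under a strong additional condition. Chen et al. (2023) then found the minimax rate for $E_D$, assuming well-spaced eigenvalues and smooth directions. That rate is slower than $\sqrt n$. Without such assumptions the best rate can be logarithmic, even for a linear link (Cardot and Johannes (2010)).

The second stage has been studied one class of procedures at a time. In fixed dimension and with root-$n$ directions, Kim et al. (2020) give corrections for parametric inference, and Forzani, Rodriguez and Sued (2023) show that the Nadaraya–Watson estimate keeps its limit law. Mammen, Rothe and Schienle (2012) treat local polynomial fits with generated regressors. For curves, Chen, Hall and Müller (2011) obtain polynomial rates of prediction under smoothness conditions. When the dimension is proportional to $n$, Sawaya, Uematsu and Imaizumi (2024) recover the link by deconvolution, at a logarithmic rate.

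We compare the samples themselves. We prove that no test can asymptotically distinguish the reduced sample from the one held by an oracle who knows $E_D$, once the arbitrary choice of coordinates is discounted. This covers all second-stage procedures together, including those with no asymptotic theory. It holds however slowly $E_D$ can be estimated. We know of no earlier result of this kind, even in fixed dimension.

Two known ideas suggest why it is possible. First, a centered measurement error perturbs a density by an amount proportional to its variance (Chesher (1991)). This is the orthogonality that makes $o(n^{-1/4})$ errors harmless for a single functional in Chernozhukov et al. (2018). Second, functional ridge regression reaches that accuracy with no condition on eigenvalue spacing (Lundborg, Shah and Peters (2022)). Our task is to pass from one functional to the joint law of $n$ dependent points, and to do so without spending a fixed fraction of the data.

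Section 2 gives the model and defines oracle equivalence. Section 3 contains the two main theorems, and Section 4 their converses. Consequences are drawn in Section 5. All proofs are in the Appendix.

## 2. The Model

Let $X$ take values in a separable Hilbert space $H$, with unknown mean $\mu$ and covariance operator $\Gamma$. We write $|\cdot|$ for the norm of a vector and for the Hilbert–Schmidt norm of an operator, $A^*$ for an adjoint, and $(x\otimes y)z=\langle x,z\rangle y$. For a vector of $H$, or an operator into $H$, put $\|b\|_\Gamma=|\Gamma^{1/2}b|$.

(A-1) $E|X|^2<\infty$, and $E\langle b,X-\mu\rangle^4\le\kappa\|b\|_\Gamma^4$ for all $b\in H$.

(A-2) $\Gamma$ is injective.

Let $(\delta_j,u_j)$ be the eigenelements of $\Gamma$ and $\xi_j=\langle u_j,X-\mu\rangle$. Following Hsing and Ren (2009), we first allow the vector of indices to be any mean square convergent series
$$Z=\sum_j\vartheta_j\xi_j,\qquad \vartheta_j\in\mathbb R^D,\qquad \operatorname{Var}Z=I,$$
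and we write the model as $Y=g(Z,\varepsilon)$. Put
$$L=E\{Z\otimes(X-\mu)\},\qquad W=X-\mu-LZ .$$

**Condition 1.** $E(W\mid Z)=0$.

This is the usual linearity condition. With the model, it gives $E(W\mid Z,Y)=0$.

(A-3) $\sum_j|\vartheta_j|^2<\infty$.

Assumption (A-3) says only that the directions belong to $H$, as in (1). The operator $\Theta=\sum_j\vartheta_j\otimes u_j$ then has range $E_D$, and
$$Z=\Theta^*(X-\mu),\qquad L=\Gamma\Theta,\qquad \Theta^*L=I,\qquad \Theta^*W=0.$$

Inverse regression uses a transformation $\psi$ of the response, with values in a separable Hilbert space and $|\psi|\le1$. Put $N=E\{\psi(Y)\otimes Z\}$ and $M=E\{\psi(Y)\otimes(X-\mu)\}$. Under Condition 1, $M=LN$.

(A-4) $M$ has rank $D$.

Let $\Gamma_e=\operatorname{Var}E(X\mid Y)$. If $\Gamma_e$ has rank $D$, as is customarily assumed, then (A-4) holds for the indicators of a suitable finite slicing. It also holds for kernel smoothing with *any fixed bandwidth* $h$. Indeed, take $\psi(y)$ proportional to $K((\cdot-y)/h)\in L^2(\mathbb R)$, with $K$ nonzero, bounded and compactly supported. Then $M^*b$ is proportional to the convolution of $K(\cdot/h)$ with the measure $E(\langle b,X-\mu\rangle\mid Y=y)P_Y(dy)$. The Fourier transform of $K$ has isolated zeros, so $M^*$ and $\Gamma_e$ have the same null space.

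Under Condition 1 and (A-4), the matrix $\Lambda_0=\operatorname{Var}E(Z\mid Y)$ is nonsingular and $\Gamma_e=L\Lambda_0L^*$. Since $L^*u_j=\delta_j\vartheta_j$,
$$\sum_{i,j}\frac{\langle\Gamma_eu_i,u_j\rangle^2}{\delta_i^2\delta_j}=\sum_i|\Lambda_0\vartheta_i|^2 .$$
Thus (A-3) is equivalent to the identifiability condition that bears the same label in Ferré and Yao (2005).

The last assumption asks for two derivatives in the $D$ index variables.

(A-5) Given $(Y,W)$, the vector $Z$ has a positive $C^2$ density $f(\cdot\mid Y,W)$. With $\ell=\nabla f/f$ and $\rho=1+|\ell|^2+|\nabla^2f|/f$, both evaluated at $Z$,
$$E\{\rho^2(1+\langle b,X-\mu\rangle^4)\}\le\kappa\qquad\text{whenever }\|b\|_\Gamma\le1 .$$

For example, let $g_0$ be $C^2$ with polynomially bounded derivatives, and let $Y$ be $g_0(Z)$ plus Gaussian noise, or binary with log-odds $g_0(Z)$. Then (A-5) holds if $X$ is Gaussian. It still holds if $Z$ is Gaussian and $W$ is any independent variable for which (A-1) is true. Noiseless links are excluded.

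Let $(X_i,Y_i)$, $i\le n$, be an i.i.d. sample. A *reduction* returns vectors $\hat Z_i$ for $i$ in a nonrandom set $\mathcal I_n\subset\{1,\dots,n\}$. The model singles out no basis of $E_D$ and no origin. We therefore call a Borel set $\mathcal A\subset(\mathbb R^D\times\mathbb R)^{\mathcal I_n}$ *invariant* if it is preserved whenever one invertible affine map is applied to all the index vectors.

**Definition.** A reduction is *oracle equivalent* if
$$\Delta_n=\sup_{\mathcal A\text{ invariant}}\Big|P\{(\hat Z_i,Y_i)_{i\in\mathcal I_n}\in\mathcal A\}-P\{(Z_i,Y_i)_{i\in\mathcal I_n}\in\mathcal A\}\Big|\longrightarrow0 .$$

An output of the wrong dimension is counted as lying in no set $\mathcal A$.

## 3. Estimation of the Indices

Our first procedure does not invert $\Gamma$ and does not require $D$. Take an even integer $s$ with $\sqrt n\le s\le n/3$. Divide the sample into the blocks
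$$I_0=\{1,\dots,s\},\qquad I_k=\{i\le n:2^{k-1}s<i\le2^ks\},\quad k\ge1 .$$

(1) On $I_0$, compute the mean $\bar X$ and $\hat M=s^{-1}\sum_{i\in I_0}\psi(Y_i)\otimes(X_i-\bar X)$. Let the columns of $V$ be the orthonormal right singular vectors of $\hat M$ whose singular values exceed $s^{-1/4}$.

(2) For each $k\ge1$ with $I_{k+1}\ne\emptyset$, arrange $I_k$ in $m=m_k=2^{k-2}s$ pairs. For the $t$-th pair $(i,i')$, put $x_t=(X_i-X_{i'})/\sqrt2$ and $\psi_t=(\psi(Y_i)-\psi(Y_{i'}))/\sqrt2$. Starting from $B^{(0)}=0$, compute
$$B^{(t)}=B^{(t-1)}+m^{-1/2}\,(\psi_t-B^{(t-1)*}x_t)\otimes x_t .$$
Put $B_k=m^{-1}\sum_{t=1}^mB^{(t)}$ and $\hat\Theta_k=B_kV$.

(3) For $i\in I_{k+1}$, return
$$\hat Z_i=(\hat\Theta_k^*\hat MV)^{-1}\hat\Theta_k^*(X_i-\bar X),$$
or $0$ if the matrix is singular.

Step (2) is averaged stochastic gradient descent; see Dieuleveut and Bach (2016). Step (3) uses what the method of Ferré and Yao does estimate well, the range of $\Gamma_e$, to express all the blocks in a common basis.

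**Theorem 3.1.** *Under Condition 1 and* (A-1) *to* (A-5)*, this reduction is oracle equivalent on $\mathcal I_n=\{2s+1,\dots,n\}$. More precisely,*
$$\Delta_n\le C\Big(\eta_s+\frac1s\Big)^{1/2},\qquad \eta_s=\sum_j(\delta_j+|\vartheta_j|^2)\min\Big\{1,\frac1{\delta_j\sqrt s}\Big\},$$
*and $\eta_s\to0$. The constant depends only on $D$, on upper bounds for $\kappa$, $\operatorname{tr}\Gamma$ and $|\Theta|$, and on a lower bound for the $D$-th singular value of $M$.*

The proof is in Appendix 6.1. With $s\ge n/4$ the procedure is an ordinary split of the sample. With $s$ close to $\sqrt n$, only about $2\sqrt n$ observations are withheld from the second stage. No parameter has to be matched to the decay of $\delta_j$ or $\vartheta_j$.

In practice the same curves often serve in both stages, so that every $\hat Z_i$ depends on every response, including $Y_i$. Let $\psi$ take values in $\mathbb R^q$, with $\operatorname{Var}\psi(Y)$ nonsingular. From the whole sample, compute the empirical versions $\Gamma_n$, $M_n$ and $\Sigma_{\psi,n}$ of $\Gamma$, $M$ and $\operatorname{Var}\psi(Y)$. Let $\hat\theta_1,\dots,\hat\theta_D$ be the leading eigenvectors of
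$$(\Gamma_n+\lambda I)^{-1}\hat\Gamma_e,\qquad\hat\Gamma_e=M_n\Sigma_{\psi,n}^{-1}M_n^*,$$
and put $\hat Z_i=(\langle\hat\theta_d,X_i\rangle)_{d\le D}$ for all $i\le n$. When $\psi$ lists the indicators of all slices but one, this is Sliced Inverse Regression (SIR) with the ridge regularization studied by Lian (2015).

**Theorem 3.2.** *Assume* (A-1) *to* (A-5)*, and let $W$ be Gaussian and independent of $(Z,Y)$, as it is when $X$ is Gaussian. This reduction is oracle equivalent on $\mathcal I_n=\{1,\dots,n\}$ in each of the following cases:*

(i) *the law of $(X,Y)$ is fixed and $\sqrt n\,\lambda$ is bounded away from $0$ and $\infty$;*

(ii) *the law of $(Z,Y)$ is fixed, $\dim H=o(\sqrt n)$ and $\lambda=0$.*

The proof is in Appendix 6.2. Case (ii) is classical SIR with fixed slices. In both cases $D$ may be replaced by any consistent estimate. We do not know whether Theorem 3.2 holds under Condition 1 alone.

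## 4. Necessity of the Conditions

Take $D=1$. Call a reduction *held-out* if $\hat Z_i=\langle\hat\theta,X_i\rangle$, where $\hat\theta\ne0$ is computed from the observations outside $\mathcal I_n$, and $|\mathcal I_n|/n$ is bounded away from zero. The rule may use the law of $X$. Passing to a subsample cannot increase $\Delta_n$. Hence negative results for held-out reductions also apply to the procedure of Theorem 3.1, through its largest block, and to cross-fitting with a fixed number of folds.

Assumption (A-3) was introduced to make the EDR space exist in $H$. It is also the borderline for oracle equivalence, with not even a logarithmic factor to spare.

**Theorem 4.1.** *Let $w$ be any positive function with $w(t)\to0$ as $t\to0$. There are a Gaussian $X$ satisfying* (A-1) *and* (A-2)*, and a family of indices $Z=\sum_j\vartheta_j\xi_j$ of variance one over which $\sum_jw(\delta_j)\vartheta_j^2$ is bounded, with the following property. For every held-out reduction, some member of the family gives $\limsup\Delta_n=1$ in the model $Y=Z+\varepsilon$, $\varepsilon\sim N(0,1)$.*

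These models satisfy Condition 1, (A-4) and (A-5).

Condition 1 is usually seen as a requirement of inverse regression that other estimates can avoid. No held-out estimate avoids it here, even when the link is known to be linear.

**Theorem 4.2.** *Let $X$ satisfy* (A-1) *and* (A-2)*. Suppose that some held-out reduction is oracle equivalent in every model $Y=\langle\theta,X-\mu\rangle+\varepsilon$, with $\theta\in H\setminus\{0\}$ and $\varepsilon\sim N(0,1)$. Then Condition 1 holds for every such $\theta$.*

The proofs are in Appendices 6.3 and 6.4.

## 5. Applications

Consider any statistic, possibly randomized, that is unchanged by a common affine transformation of the indices. Its laws under the reduced sample and under the oracle sample differ by at most $\Delta_n$ on every event. Any procedure acquires this invariance if the indices are first put in a standard form. For $D=1$, center and scale them, and fix their sign by their empirical covariance with a function of $Y$. For larger $D$, use the standardized variates of a $D$-dimensional SIR.

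*Tests and plots.* An invariant test of linearity, monotonicity or constant variance has the same asymptotic level and power as with the true indices. This remains so when it is calibrated by resampling the reduced data. The standardized scatter plot has asymptotically the law of the oracle's plot.

*The link function.* Take $D=1$ and suppose that $z\mapsto E(Y\mid Z=z)$ has $k\ge1$ continuous derivatives. Compute the standardization on half of the reduced sample, fixing the sign with a function of $Y$ correlated with $Z$. Fit a local polynomial on the other half. For the oracle, this is an ordinary regression on an affine image of $Z$, and the affine map is within $O_p(n^{-1/2})$ of the identity. Under the usual univariate conditions its pointwise error is $O_p(n^{-k/(2k+1)})$, the optimal rate of Stone (1980). The same rate therefore holds in the functional problem, for every $k$, with no smoothness of $\theta$.

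*Eigenvalues.* The positive eigenvalues of $\Gamma^{-1}\Gamma_e$ are those of $\operatorname{Var}E(Z\mid Y)$. Their SIR estimates computed from the reduced sample are invariant. Multivariate limit theorems, such as that of Hsing and Carroll (1992), thus apply whenever $(Z,Y)$ meets their conditions. The root-$n$ rate that fails for the eigenvectors does hold for the eigenvalues.

*Prediction.* Train any predictor, a neural network for instance, on part of the standardized reduced sample, and evaluate its standard error of prediction on the rest. The law of this error is within $\Delta_n$ of the one obtained with $E_D$ known.

These statements concern the reduced sample. They give no oracle rate for $\theta_d$, or for $E(Y\mid X=x)$ as a function of the curve $x$. Targets tied to a given $x$, or to an estimated basis treated as fixed, may still need corrections like those of Kim et al. (2020).

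## 6. Appendix – Technical Results

We write $d_{TV}$ for the total variation distance and $d_H$ for the $L^2$ distance between square roots of densities. Recall that $d_{TV}(P^n,Q^n)\le\sqrt n\,d_H(P,Q)$. Constants $C$ may change from line to line.

### 6.1. Proof of Theorem 3.1

**Lemma 6.1.** *Assume* (A-5)*. Let $G$ be independent of $(X,Y)$, and let $\zeta$ be an $\mathbb R^D$-valued function of $(W,G)$ with $E(\zeta\mid Z,Y)=0$. Let $A$ be a matrix with $|A|\le1/2$, let $c$ be a bounded function, and put $Z'=(I+A)(Z+\zeta)+c(Y)$. Then*
$$d_H\{(Z',Y),(Z,Y)\}\le(E\rho^2|\zeta|^4)^{1/2}+C(|A|+\sup|c|).$$

*Proof.* A common bijection preserves $d_H$. By the triangle inequality, we may therefore treat $\zeta$ and $(A,c)$ separately.

Suppose that $A=0$ and $c=0$. Put $a_t=f(z-t\zeta\mid y,W)^{1/2}$, and let dots denote derivatives in $t$. For fixed $(z,y)$, let $[\,\cdot\,]$ be the $L^2$ norm under the law of $(W,G)$ given $Y=y$. Then $[a_t]^2$ is the density of $Z+t\zeta$ given $Y=y$.

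For smooth compactly supported $\chi$ and bounded $\phi$, integration by parts gives
$$E\{\langle\zeta,\ell\rangle\chi(Z)\phi(Y)\}=-E\{\langle\zeta,\nabla\chi(Z)\rangle\phi(Y)\}=0 .$$
So $E(\langle\zeta,\ell\rangle\mid Z,Y)=0$. Since $\dot a_0=-a_0\langle\zeta,\ell\rangle/2$, this means that $a_0$ and $\dot a_0$ are orthogonal for $[\,\cdot\,]$. Hence $[a_0+\dot a_0]^2=[a_0]^2+[\dot a_0]^2$, and
$$\big|[a_1]-[a_0]\big|\le[a_1-a_0-\dot a_0]+\frac{[\dot a_0]^2}{2[a_0]} .$$

Take norms in $L^2(dz\,P_Y(dy))$. We have $|\ddot a_0|\le a_0\rho|\zeta|^2/2$, and by translation in $z$ the norm of $[\ddot a_t]$ does not depend on $t$. Taylor's formula thus bounds the first term by $\frac14(E\rho^2|\zeta|^4)^{1/2}$. The norm of the second term is
$$\tfrac18\big\|E(\langle\zeta,\ell\rangle^2\mid Z,Y)\big\|_{L^2}\le\tfrac18(E\rho^2|\zeta|^4)^{1/2}.$$

Suppose now that $\zeta=0$, and put $T_tz=(I+tA)z+tc(Y)$. Given $(Y,W)$, the root density of $T_t^{-1}Z$ is $\{\det(I+tA)f(T_tz\mid Y,W)\}^{1/2}$. Averaged over $(Y,W)$, the squared $L^2$ norm of its derivative in $t$ is
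$$\tfrac14E\big\{\operatorname{tr}A(I+tA)^{-1}+\langle\ell,AT_t^{-1}Z+c(Y)\rangle\big\}^2\le C(|A|+\sup|c|)^2 .$$
Integrate the norm over $t\in[0,1]$, discard $W$, and apply $T_1$ to both laws. ∎

For $\beta\in H$ we have $\langle\beta,W\rangle=\langle\beta-\Theta L^*\beta,X-\mu\rangle$ and $\|\beta-\Theta L^*\beta\|_\Gamma\le\|\beta\|_\Gamma$. So (A-5) gives, for any operator $b:\mathbb R^D\to H$,
$$(E\rho^2|b^*W|^4)^{1/2}\le\sqrt\kappa\,\|b\|_\Gamma^2.\tag{2}$$

Put $B=\Theta N$ and $R_k=B_k-B$. Note that $\Gamma B=M$, $B^*W=0$ and $\|B\|_\Gamma=|N|\le1$. We may assume that $s$ exceeds a large constant, since the theorem is trivial otherwise. The next lemma is a bias–variance calculation of the kind usual for averaged gradient descent.

**Lemma 6.2.** $\sum_k\sqrt{m_k}\,E\|R_k\|_\Gamma^2\le C\eta_s$.

*Proof.* Fix $k$. Write $m=m_k$, $\gamma=m^{-1/2}$, $R^{(t)}=B^{(t)}-B$, $e_t=E\|R^{(t)}\|_\Gamma^2$ and $r_t=\psi_t-B^{(t-1)*}x_t$. Given the earlier pairs, $r_t\otimes x_t$ has mean $-\Gamma R^{(t-1)}$. By (A-1) and the Cauchy–Schwarz inequality, there is $C_0\ge1$ such that
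$$E|r_t|^2\langle u_j,x_t\rangle^2\le C_0(1+e_{t-1})\delta_j.\tag{3}$$
Since $s$ is large, $\gamma C_0\operatorname{tr}\Gamma\le1$. Expanding the square and summing (3) over $j$,
$$E|R^{(t)}|^2\le E|R^{(t-1)}|^2-2\gamma e_{t-1}+\gamma(1+e_{t-1}).$$
Summation over $t$ gives $\sum_{t<m}e_t\le|B|^2/\gamma+m\le Cm$.

Next,
$$R^{(t)*}u_j=(1-\gamma\delta_j)R^{(t-1)*}u_j+\gamma\zeta_{tj},$$
where the $\zeta_{tj}$ are martingale differences. By (3), $\sum_tE|\zeta_{tj}|^2\le Cm\delta_j$. Solve this recursion and average over $t$. With $\omega_j=\min\{1,(\sqrt m\delta_j)^{-1}\}$, the initial value $-B^*u_j$ receives a weight at most $\omega_j$, and each $\zeta_{tj}$ a weight at most $\gamma\omega_j$. Since $|B^*u_j|\le|\vartheta_j|$, we get $E|R_k^*u_j|^2\le C\omega_j^2(|\vartheta_j|^2+\delta_j)$. Therefore
$$\sqrt m\,E\|R_k\|_\Gamma^2\le C\sum_j(|\vartheta_j|^2+\delta_j)\min\{\sqrt m\delta_j,(\sqrt m\delta_j)^{-1}\}.$$
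The $m_k$ grow geometrically from $s/2$, so the sum over $k$ of the last minimum is at most $C\min\{1,(\sqrt s\delta_j)^{-1}\}$. ∎

We turn to the theorem. On $I_0$, let $\bar Z$ and $\bar W$ be the means of $Z$ and $W$, and let $\hat N$ and $\Omega$ be their empirical cross-covariance operators with $\psi(Y)$. Thus $\hat M=L\hat N+\Omega$. The event
$$\mathcal E=\{|\hat M-M|\le s^{-1/4},\ |\hat N-N|\le s^{-1/4},\ |\bar Z|\le1\}$$
has probability at least $1-Cs^{-1/2}$, by Chebyshev's inequality.

On $\mathcal E$, the operator $V$ has $D$ columns. The smallest singular value of $MV=LNV$ is at least the $D$-th singular value of $M$ minus $2s^{-1/4}$. As $L$ has operator norm at most $(\operatorname{tr}\Gamma)^{1/2}$, both $NV$ and $Q=\hat NV$ have inverses bounded by $C$.

Put $Z_i'=Q\hat Z_i+\bar Z$ on $\mathcal E$, and $Z_i'=Z_i$ otherwise. This affine map is the same for all blocks, so
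$$\Delta_n\le Cs^{-1/2}+d_{TV}\{(Z_i',Y_i)_{i>2s},(Z_i,Y_i)_{i>2s}\}.\tag{4}$$

Condition on the blocks $I_0,\dots,I_k$, assume that $\mathcal E$ holds, and put
$$t_k=\|R_k\|_\Gamma^2+|R_k^*\Omega|+|R_k^*\bar W| .$$
Suppose first that $t_k$ is below a small constant. Since $|R_k^*L|\le\|R_k\|_\Gamma$, the matrix $\hat\Theta_k^*L=(NV)^*+V^*R_k^*L$ has a bounded inverse. Put $b^*=(\hat\Theta_k^*L)^{-1}V^*R_k^*$. Using $B^*W=0$ and $B^*\Omega=0$, we obtain for $i\in I_{k+1}$
$$\hat Z_i=(Q+b^*\Omega V)^{-1}\{Z_i-\bar Z+b^*(W_i-\bar W)\}.$$
Hence $Z_i'=(I+A)(Z_i+b^*W_i)+c$, where
$$I+A=(I+b^*\Omega VQ^{-1})^{-1},\qquad c=-A\bar Z-(I+A)b^*\bar W .$$
Here $\|b\|_\Gamma^2+|A|+|c|\le Ct_k$. By Condition 1, Lemma 6.1 and (2), the conditional law of $(Z_i',Y_i)$ is within Hellinger distance $Ct_k$ of that of $(Z,Y)$. This bound is trivial when $t_k$ is not small, and also off $\mathcal E$.

The outputs in $I_{k+1}$ are conditionally i.i.d., and there are at most $4m_k$ of them. Replace the output blocks by independent oracle blocks one at a time, beginning with the last. This shows that the distance in (4) is at most $C\sum_k\sqrt{m_k}\,Et_k$.

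Given the $(Z_i,Y_i)$, the $W_i$ are independent and centered. So, for fixed $\beta\in H$,
$$E|\Omega^*\beta|^2+E\langle\beta,\bar W\rangle^2\le5\|\beta\|_\Gamma^2/s .$$
The operator $R_k$ is independent of $I_0$. With $v_k=\sqrt{m_k}\,E\|R_k\|_\Gamma^2$, it follows that
$$\sum_k\sqrt{m_k}\,Et_k\le\sum_kv_k+C\sum_k\Big(\frac{v_k\sqrt{m_k}}s\Big)^{1/2}\le C\eta_s+C\Big(\frac{\eta_s\sqrt n}s\Big)^{1/2},$$
by Lemma 6.2, the Cauchy–Schwarz inequality and $\sum_k\sqrt{m_k}\le C\sqrt n$. As $s\ge\sqrt n$ and $\eta_s\le\operatorname{tr}\Gamma+|\Theta|^2$, the stated bound follows. Finally, $\eta_s\to0$ by dominated convergence. ∎

### 6.2. Proof of Theorem 3.2

We shall show that the reduced sample has the law of a linear transformation of an i.i.d. sample, whose coefficients depend on that sample through finitely many moments. The following lemma removes this dependence.

Let $G_i$ be standard Gaussian vectors of fixed dimension, independent of each other and of the data. Put
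$$U_i=(Z_i,\psi(Y_i),G_i,1),\qquad S=\frac1n\sum_iU_iU_i^*,\qquad S_0=ES .$$
Then $E|S-S_0|^2\le C/n$. Let $\mathcal M$ be the space of square matrices, of the size of $S$, whose rows after the first $D$ vanish.

**Lemma 6.3.** *Let $\Xi$ be a smooth map from the symmetric matrices to $\mathcal M$, supported in a fixed ball around $S_0$. Suppose that $\Xi(S_0)=0$ and that the $C^1$ norm of $\Xi$ is at most $\epsilon$. Then*
$$d_{TV}\big\{(U_i+\Xi(S)U_i,Y_i)_{i\le n},\,(U_i,Y_i)_{i\le n}\big\}\le C\epsilon,$$
*with $C$ independent of $n$.*

*Proof.* We may take $\epsilon$ small. For $t\in[0,1]$ put $g_t=I+t\Xi$. The map $\tau_t(S)=g_t(S)Sg_t(S)^*$ is within $C\epsilon$ of the identity in $C^1$ norm, so it is a diffeomorphism. It fixes $S_0$ and every point outside the ball.

Condition on all $(Y_i,G_i)$. The vector $(Z_1,\dots,Z_n)$ has density $F=\prod_if(z_i\mid Y_i)$, since $f$ does not depend on $W$ here. The map $\Phi_t:(U_i)\mapsto(g_t(S)U_i)$ moves only the $Z_i$, and it changes $S$ into $\tau_t(S)$. It is a diffeomorphism of $\mathbb R^{nD}$, with inverse $(U_i)\mapsto(g_t(\tau_t^{-1}S)^{-1}U_i)$. Its velocity field is
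$$w_t=(\Xi_t(S)U_i)_{i\le n},\qquad\Xi_t=(\Xi g_t^{-1})\circ\tau_t^{-1}.$$
The map $\Xi_t$ is supported in the ball, vanishes at $S_0$, and has $C^1$ norm at most $C\epsilon$.

By Liouville's formula,
$$\partial_t\{F\circ\Phi_t\,\det D\Phi_t\}=\operatorname{div}(Fw_t)\circ\Phi_t\,\det D\Phi_t .$$
The required distance is therefore at most $\int_0^1E|\operatorname{div}(Fw_t)/F|\,dt$. With $a$ ranging over the first $D$ coordinates and $b$ over all coordinates,
$$\frac{\operatorname{div}(Fw_t)}F=\sum_{a,b}\Xi_t(S)_{ab}\sum_i(\ell_{ia}U_{ib}+1_{a=b})+\sum_{a,b}\Big\langle\nabla\Xi_t(S)_{ab},\ \sum_iU_{ib}\frac{\partial S}{\partial Z_{ia}}\Big\rangle .$$

The variables $\ell_{ia}U_{ib}+1_{a=b}$ are i.i.d. in $i$. They have finite variance by (A-5), and mean zero by integration by parts. Since $|\Xi_t(S)|\le C\epsilon|S-S_0|$, the Cauchy–Schwarz inequality bounds the mean absolute value of the first term by $C\epsilon$.

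In the second term, the inner sum equals $\mathrm e_a(S\mathrm e_b)^*+(S\mathrm e_b)\mathrm e_a^*$, where the $\mathrm e_a$ are the coordinate vectors. This is bounded on the support of $\Xi_t$, so the second term is also at most $C\epsilon$. ∎

*Step 1: the fitted values.* Let $\mathbf Z$ and $\mathbf T$ be the matrices with rows $Z_i$ and $\psi(Y_i)$, and let $\mathbf X\beta=(\langle X_i,\beta\rangle)_i$, all centered at their sample means. Put
$$\mathbf F=\mathbf X(\Gamma_n+\lambda I)^{-1}M_n,$$
the ridge fit of $\mathbf T$ on $\mathbf X$. The eigenvectors of $(\Gamma_n+\lambda I)^{-1}\hat\Gamma_e$ with nonzero eigenvalues are the $(\Gamma_n+\lambda I)^{-1}M_nv$, where $v$ is an eigenvector of $(\mathbf T^*\mathbf T)^{-1}\mathbf T^*\mathbf F$ for the same eigenvalue. Up to an affine map, the $\hat Z_i$ are thus the rows of $\mathbf F\hat V$, where $\hat V$ is any basis of the leading $D$-dimensional eigenspace of this $q\times q$ matrix.

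Let $H_0=\ker L^*$, let $\Pi$ be the orthogonal projector onto $H_0$, and put $\Theta_0=\Pi\Theta$. Let $\mathbf W:H_0\to\mathbb R^n$ be the centered data operator of the $\Pi W_i$. Every $\beta\in H$ is uniquely an orthogonal sum $(\Theta-\Theta_0)a+c$ with $c\in H_0$, and then
$$\mathbf X\beta=(\mathbf Z-\mathbf W\Theta_0)a+\mathbf Wc .$$
Define
$$\mathbf P=\mathbf W(\mathbf W^*\mathbf W+n\lambda I)^{-1}\mathbf W^*,\qquad\mathbf J=(I-\mathbf P)\mathbf W\Theta_0,$$
$$\pi_3=n^{-1}\Theta_0^*\mathbf W^*\mathbf J+\lambda(\Theta-\Theta_0)^*(\Theta-\Theta_0).$$
Minimizing the ridge criterion over $c$, and then over $a$, gives
$$\mathbf F=\mathbf P\mathbf T+\{(I-\mathbf P)\mathbf Z-\mathbf J\}A,\tag{5}$$
$$A=\{\mathbf Z^*(I-\mathbf P)\mathbf Z-\mathbf Z^*\mathbf J-\mathbf J^*\mathbf Z+n\pi_3\}^{-1}\{(I-\mathbf P)\mathbf Z-\mathbf J\}^*\mathbf T.\tag{6}$$

*Step 2: orders of magnitude.* We claim that
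$$E\operatorname{tr}\mathbf P=o(\sqrt n),\qquad|\mathbf J|^2=o_p(\sqrt n),\qquad\pi_3\to0.\tag{7}$$
In case (ii), $\mathbf P$ is a projector of rank $\dim H-D$, and $\mathbf J$ and $\pi_3$ vanish.

In case (i), $0\le\pi_3\le\lambda\Theta^*\Theta$. Let $\Gamma'$ be the covariance operator of $\Pi W$, with eigenvalues $\delta_j'$, and put $\Gamma_n'=\mathbf W^*\mathbf W/n$. Computing the trace of $\Gamma_n'(\Gamma_n'+\lambda I)^{-1}$ in an eigenbasis of $\Gamma'$ gives
$$\lambda E\operatorname{tr}\mathbf P\le\sum_j\min(\lambda,\delta_j')\to0 .$$
Also $|\mathbf J|^2=n\lambda|T_n\Theta_0|^2$, where $T_n=(\lambda\Gamma_n')^{1/2}(\Gamma_n'+\lambda I)^{-1}$ has operator norm at most $1/2$. For $v\in H_0$,
$$|T_n\Gamma'v|\le|(\Gamma'-\Gamma_n')v|+(\lambda\langle v,\Gamma_n'v\rangle)^{1/2}=o_p(1).$$
The quadratic forms of $\Gamma'$ and $\Gamma$ agree on $H_0$, so $\Gamma'$ is injective and has dense range in $H_0$. Hence $|T_n\Theta_0|=o_p(1)$, which proves (7).

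*Step 3: rotation invariance.* The covariance matrix $\Sigma$ of $(\psi(Y),Z)$ is nonsingular, because $\operatorname{Var}\psi(Y)$ is and $Z$ has a density given $Y$. Let $\hat\Sigma$ be its empirical version, which is invertible with probability tending to one. Put
$$\mathbf O=[\mathbf T,\mathbf Z](n\hat\Sigma)^{-1/2},\qquad\mathbf K=[\mathbf P\mathbf O,\ n^{-1/2}\mathbf J],$$
$$\pi_1=\mathbf O^*\mathbf K,\qquad\pi_2=(\mathbf K^*\mathbf K-\pi_1^*\pi_1)^{1/2},\qquad\pi=(\pi_1,\pi_2,\pi_3).$$
The $q+D$ columns of $\mathbf O$ are orthonormal and orthogonal to the constant vector $\mathbf 1$. If $\hat\Sigma$ is singular, take for $\mathbf O$ any fixed matrix with these properties.

The operator $\mathbf W$ is independent of the $(Z_i,Y_i)$. Its law is invariant under the orthogonal maps of $\mathbb R^n$ that fix $\mathbf 1$. Consequently $\pi$ is independent of the $(Z_i,Y_i)$, and
$$E\operatorname{tr}\mathbf O^*\mathbf P\mathbf O=\frac{q+D}{n-1}E\operatorname{tr}\mathbf P,\qquad E\big(|\mathbf O^*\mathbf J|^2\ \big|\ |\mathbf J|\big)=\frac{q+D}{n-1}|\mathbf J|^2 .$$
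Moreover $|\pi_2|^2\le\operatorname{tr}\mathbf O^*\mathbf P\mathbf O+|\mathbf J|^2/n$, since $0\le\mathbf P\le I$. So (7) gives
$$|\pi_1|+|\pi_2|^2=o_p(n^{-1/2}).\tag{8}$$

Given $\pi$ and the $(Z_i,Y_i)$, the matrix $\mathbf K-\mathbf O\pi_1$ has Gram matrix $\pi_2^2$. Its law is invariant under the orthogonal maps of the orthogonal complement of $\mathbf 1$ and $\mathbf O$. Let $\mathbf G$ be an independent $n\times(q+2D)$ standard Gaussian matrix with rows $G_i$, and let $\mathbf G_\perp$ be its residual after regression on $(\mathbf 1,\mathbf T,\mathbf Z)$. Without changing the law of the output, we may take
$$\sqrt n\,\mathbf K=[\mathbf T,\mathbf Z]\hat\Sigma^{-1/2}\pi_1+\mathbf G_\perp(\mathbf G_\perp^*\mathbf G_\perp/n)^{-1/2}\pi_2.\tag{9}$$

*Step 4: a finite-dimensional representation.* By (5) and (6), both $A$ and $(\mathbf T^*\mathbf T)^{-1}\mathbf T^*\mathbf F$ are smooth functions of $(\hat\Sigma,\pi)$ near $(\Sigma,0)$. These functions do not depend on $n$. At $(\Sigma,0)$ their values are $N$ and $V_0N$, where $V_0=\{\operatorname{Var}\psi(Y)\}^{-1}N^*$.

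By (A-4), $V_0N$ has $D$ positive eigenvalues and the others vanish. The spectral projector for the $D$ leading eigenvalues is therefore smooth near $(\Sigma,0)$. Let $\hat V$ be this projector applied to $V_0$. Since $NV_0$ is invertible, $\Lambda=\hat V(A\hat V)^{-1}$ is smooth there too. From $A\Lambda=I$ and (5),
$$\mathbf F\Lambda=\mathbf Z+\mathbf P(\mathbf T\Lambda-\mathbf Z)-\mathbf J=\mathbf Z+\sqrt n\,\mathbf K\Lambda_1,$$
where $\Lambda_1$ is another smooth function of $(\hat\Sigma,\pi)$.

Insert (9). When $(S,\pi)$ lies in a fixed neighbourhood of $(S_0,0)$, the $\hat Z_i$ are, up to a common affine map, the first $D$ coordinates of
$$g(S)U_i,\qquad g(S)=I+\Xi^\circ(S,\pi).$$
Here $\Xi^\circ$ is a fixed smooth map into $\mathcal M$ with $\Xi^\circ(S,0)=0$. At $S=S_0$ the regression coefficients of $\mathbf G$ on $(\mathbf T,\mathbf Z)$ vanish. The first $D$ coordinates of $g(S_0)U_i$ therefore have the form
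$$(I+A_1)Z_i+A_2\psi(Y_i)+A_3G_i,\qquad|A_1|+|A_2|\le C|\pi_1|,\quad|A_3|\le C|\pi_2|.\tag{10}$$

*Step 5: conclusion.* Condition on a small value of $\pi$; this does not change the law of the $(U_i,Y_i)$. The map $S\mapsto g(S_0)^{-1}g(S)-I$ takes values in $\mathcal M$, vanishes at $S_0$, and has $C^1$ norm $O(|\pi|)$ near $S_0$. Multiply it by a fixed cutoff equal to one near $S_0$. This alters the output with probability $O(1/n)$.

Apply Lemma 6.3, and then multiply every $U_i$ by $g(S_0)$. The sample $(g(S)U_i,Y_i)_i$ is within $C(|\pi|+1/n)$, in total variation, of the i.i.d. sample $(g(S_0)U_i,Y_i)_i$. Next apply Lemma 6.1 to (10), with $\zeta=(I+A_1)^{-1}A_3G$. The indices and responses of that i.i.d. sample are within $C\sqrt n(|\pi_1|+|\pi_2|^2)$ of the oracle sample.

By (7) and (8), both bounds tend to zero in probability. Their constants depend only on $\psi$ and the law of $(Z,Y)$. Distances are at most one, so averaging over $\pi$ completes the proof. ∎

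### 6.3. Proof of Theorem 4.1

For $l\ge1$ choose an integer $m_l\ge4^ll^2$ so large that $w(2^{-l}/m_l)\le4^{-l}l^{-2}$. Let $\Gamma$ have the eigenvalue $\delta_0=1$ and, for each $l$, the eigenvalue $2^{-l}/m_l$ on a set $J_l$ of $m_l$ indices. Then $\operatorname{tr}\Gamma=2$. Put $x_j=\xi_j/\sqrt{\delta_j}$ and $e_l=l^2/m_l$. For signs $\sigma_j$, define
$$Z=\Big(1-\sum_le_l\Big)^{1/2}x_0+\sum_l\frac l{m_l}\sum_{j\in J_l}\sigma_jx_j .$$
This index has variance one. As $\sum_{j\in J_l}\vartheta_j^2=l^22^l$, we have $\sum_jw(\delta_j)\vartheta_j^2\le w(1)+1$.

Let the signs be independent and uniform, and take $n=n_l=\lfloor m_l^2/l^3\rfloor$. Given $\hat\theta$, let $r$ be the correlation of $\langle\hat\theta,X\rangle$ with $Z$. If $1-r^2<e_l/4$, some multiple of $\langle\hat\theta,X\rangle$ is at squared distance less than $e_l/4$ from $Z$. Each wrong sign in $J_l$ contributes at least $e_l/m_l$ to that distance. So $(\sigma_j)_{j\in J_l}$ lies within Hamming distance $m_l/4$ of one of two opposite sign vectors determined by $\hat\theta$. By Hoeffding's inequality, such a set has prior probability at most $p=2e^{-m_l/8}$.

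Fano's inequality states that a data-dependent set of prior probability at most $p$ contains the parameter with probability at most $(\mathsf I+\log2)/\log(1/p)$, where $\mathsf I$ is the mutual information. Condition on the signs outside $J_l$, and compare with the model in which the terms of $J_l$ are removed. This gives $\mathsf I\le ne_l/2\le m_l/(2l)$. Hence $P(1-r^2<e_l/4)\to0$.

With probability tending to one, the held-out pairs are thus conditionally Gaussian with squared correlation at most $1/2-e_l/8$. For the oracle the squared correlation is $1/2$. Empirical correlations have errors $O_p(n^{-1/2})$, uniformly over Gaussian laws, whereas $\sqrt{n_l}\,e_l\to\infty$.

The event that the squared empirical correlation is below $1/2-e_l/16$ is invariant. Its probability, averaged over $\sigma$, tends to one for the reduced sample and to zero for the oracle sample. So $E_\sigma\Delta_{n_l}\to1$, and $\limsup\Delta_n=1$ for almost every $\sigma$. ∎

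### 6.4. Proof of Theorem 4.2

Fix $\theta\ne0$. Put $Z=\langle\theta,X-\mu\rangle$ and $\hat Z=\langle\hat\theta,X-\mu\rangle$, where by invariance we may take $\|\hat\theta\|_\Gamma=1$. Let $E'$ denote expectation over a new observation, given $\hat\theta$. Put
$$\tilde Z=E'(Z\hat Z)\hat Z,\qquad e=Z-\tilde Z,\qquad\tau^2=E'e^2 .$$
Sums below run over $\mathcal I_n$, and $m=|\mathcal I_n|$. The least squares fitted values $\hat Y_i$ of $Y_i$ on $(1,\hat Z_i)$ are invariant. By (A-1),
$$\hat Y_i=\tilde Z_i+\alpha_0+\alpha_1\hat Z_i,\qquad|\alpha_0|+|\alpha_1|=O_p(m^{-1/2}).$$

We use twice the following consequence of the continuity theorem for characteristic functions. If $A_n$ and $B_n$ are independent, and $B_n$ and $A_n+B_n$ have the same normal limit, then $A_n\to0$ in probability.

First,
$$m^{-1/2}\sum\{(Y_i-\hat Y_i)^2-1\}=\sqrt m\,\tau^2+m^{-1/2}\sum(\varepsilon_i^2-1)+O_p(\tau)+o_p(1).$$
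For the oracle the same expansion holds with $\tau=0$. Oracle equivalence makes the left side tight, so $\tau\to0$. The fact above then gives $\tau^2=o_p(n^{-1/2})$.

Next let $\chi(z)$ be $\cos tz$ or $\sin tz$. Let $\chi_0(Z)$ be the residual of $\chi(Z)$ after its population regression on $(1,Z)$. The function $\chi_0$ has bounded first and second derivatives. Put $d_i=Z_i-\hat Y_i=e_i-\alpha_0-\alpha_1\hat Z_i$, so that $\sum d_i^2=o_p(\sqrt m)$. By the normal equations,
$$
\begin{aligned}
m^{-1/2}\sum(Y_i-\hat Y_i)\chi(\hat Y_i)&=m^{-1/2}\sum(\varepsilon_i+d_i)\chi_0(\hat Y_i)\\
&=m^{-1/2}\sum\varepsilon_i\chi_0(Z_i)+\sqrt m\,E'\{e\chi_0(Z)\}+o_p(1).
\end{aligned}
$$
The last line is justified as follows.

- In the term with $\varepsilon_i$, replacing $\hat Y_i$ by $\tilde Z_i$ costs $o_p(1)$, by a Taylor expansion in $(\alpha_0,\alpha_1)$. Replacing $\tilde Z_i$ by $Z_i$ then costs $O_p(\tau)$.
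- In the term with $d_i$, replacing $\hat Y_i$ by $Z_i$ costs $O(m^{-1/2}\sum d_i^2)$. Centering $\sum e_i\chi_0(Z_i)$ costs $O_p(\tau)$.
- The parts involving $\alpha_0$ and $\alpha_1$ are $o_p(1)$, because $E\chi_0(Z)=0$ and $E'\hat Z\chi_0(Z)=O(\tau)$.

Comparison with the oracle gives $\sqrt m\,E'\{e\chi_0(Z)\}\to0$. Since $\chi_0(Z)$ is orthogonal to $Z$ and $|E'Z\hat Z|\to\|\theta\|_\Gamma$,
$$\sqrt n\,E'\{\hat Z\chi_0(Z)\}\to0\quad\text{in }P_\theta\text{-probability}.\tag{11}$$

We finish with the argument that Bahadur (1964) used for superefficiency. Fix $b\in H$ and put $\theta_u=\theta+ub$ for small $u$. Let $Z_u$ be the corresponding index and $\phi_u$ the residual of $\chi(Z_u)$ on $(1,Z_u)$. The map $u\mapsto\phi_u$ is $C^1$ in $L^2$.

By (11), the functions $q_n(u)=E_{\theta_u}\min(1,\sqrt n|E'\hat Z\phi_u|)$ tend to zero pointwise, and hence in $L^1$ near $0$. Along a subsequence, therefore, $q_n(u+n^{-1/2})\to0$ for almost every small $u$. The Kullback–Leibler divergence between the samples at $u$ and $u+n^{-1/2}$ is $\|b\|_\Gamma^2/2$, so they are contiguous. For such $u$, and along the subsequence,
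$$\sqrt n\,E'\{\hat Z(\phi_{u+n^{-1/2}}-\phi_u)\}\to0\quad\text{in }P_{\theta_u}\text{-probability}.$$
Up to sign, $\hat Z$ converges in $L^2$ to $Z_u/\|\theta_u\|_\Gamma$. Thus $EZ_u\dot\phi_u=0$.

Differentiating the identity $EZ_u\phi_u=0$ now gives $E\langle b,X-\mu\rangle\phi_u=0$ for almost every small $u$, and by continuity at $u=0$. This says that $E\langle b,W\rangle\chi(Z)=0$. As $b$ and $t$ are arbitrary, $E(W\mid Z)=0$. ∎

## References

Bahadur, R. R. (1964). On Fisher's bound for asymptotic variances. *Ann. Math. Statist.* **35**, 1545-1552.

Cardot, H. and Johannes, J. (2010). Thresholding projection estimators in functional linear models. *J. Multivariate Anal.* **101**, 395-408.

Chen, D., Hall, P. and Müller, H.-G. (2011). Single and multiple index functional regression models with nonparametric link. *Ann. Statist.* **39**, 1720-1747.

Chen, R., Tian, S., Huang, D., Lin, Q. and Liu, J. S. (2023). On the optimality of functional sliced inverse regression. arXiv:2307.02777.

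Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* **21**, C1-C68.

Chesher, A. (1991). The effect of measurement error. *Biometrika* **78**, 451-462.

Cook, R. D., Forzani, L. and Yao, A. F. (2010). Necessary and sufficient conditions for consistency of a method for smoothed functional inverse regression. *Statist. Sinica* **20**, 235-238.

Dieuleveut, A. and Bach, F. (2016). Nonparametric stochastic approximation with large step-sizes. *Ann. Statist.* **44**, 1363-1399.

Ferré, L. and Yao, A. F. (2005). Smoothed functional inverse regression. *Statist. Sinica* **15**, 665-683.

Forzani, L. and Cook, R. D. (2007). A note on smoothed functional inverse regression. *Statist. Sinica* **17**, 1677-1681.

Forzani, L., Rodriguez, D. and Sued, M. (2023). Asymptotic results for nonparametric regression estimators after sufficient dimension reduction estimation. arXiv:2306.10537.

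Hsing, T. and Carroll, R. J. (1992). An asymptotic theory for sliced inverse regression. *Ann. Statist.* **20**, 1040-1061.

Hsing, T. and Ren, H. (2009). An RKHS formulation of the inverse regression dimension-reduction problem. *Ann. Statist.* **37**, 726-755.

Kim, K., Li, B., Yu, Z. and Li, L. (2020). On post dimension reduction statistical inference. *Ann. Statist.* **48**, 1567-1592.

Li, K. C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* **86**, 316-342.

Lian, H. (2015). Functional sufficient dimension reduction: convergence rates and multiple functional case. *J. Statist. Plann. Inference* **167**, 58-68.

Lundborg, A. R., Shah, R. D. and Peters, J. (2022). Conditional independence testing in Hilbert spaces with applications to functional data analysis. *J. Roy. Statist. Soc. Ser. B* **84**, 1821-1850.

Mammen, E., Rothe, C. and Schienle, M. (2012). Nonparametric regression with nonparametrically generated covariates. *Ann. Statist.* **40**, 1132-1170.

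Sawaya, K., Uematsu, Y. and Imaizumi, M. (2024). High-dimensional single-index models: link estimation and marginal inference. arXiv:2404.17812.

Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *Ann. Statist.* **8**, 1348-1360.
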